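\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Identifiability by a Clear Majority of Exact Samples Implies Finite-Time On-line Parameter Estimation in Spite of Arbitrary Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ortega, Bobtsov, Romero and Yi proved that the $q$ parameters of an identifiable linear regression can be estimated on-line with global exponential convergence, provided that the regression holds at every instant. We show that it need hold only for a clear {\em majority} of the samples. For every $\epsilon\in(0,1]$ we give a discrete-time estimator that returns the exact parameters whenever, in each direction, the informative samples that satisfy the regression exactly outnumber the other informative samples by more than the factor $1+\epsilon$. The regressor and the outliers are otherwise arbitrary. The estimator is deterministic, uses exact rank tests, and stores at most $2(20/\epsilon)^{q-1}$ samples, each with a counter, however long the record is. In continuous time the same holds with time windows in place of samples. A second estimator, in continuous and discrete time, has smooth dynamics for nonzero regressors. Without noise it converges exponentially when a quantitative majority margin grows linearly. With a summable gain it also tolerates small noise on all samples. Finally, we prove that the majority requirement cannot be relaxed, that $\epsilon=0$ requires unbounded memory if $q\ge2$, and that no continuously differentiable recursion of finite dimension has the exactness property.
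\end{abstract}

\section{Introduction}
\label{sec1}
Many problems of identification and adaptive control lead to a linear regression equation (LRE) $y=\phi^\top\theta$, where $y\in\rea$ and $\phi\in\rea^q$ are measured and $\theta\in\rea^q$ is to be estimated on-line. The classical gradient algorithm is exponentially stable only under persistent excitation (PE) \cite{SAS}. Concurrent learning \cite{CHO} and the scheme of \cite{KOR} replace PE by interval excitation (IE). Wang {\em et al.} \cite{WAN} identified IE with {\em identifiability} of the LRE. Their main result, \cite[Proposition 2]{WAN}, states that under this necessary condition their G+D estimator converges globally and exponentially, in continuous time (CT) and in discrete time (DT). Later work added least squares with forgetting \cite{ORT} and hybrid schemes with finite convergence time \cite{JOH,SAO}.

The excitation hypothesis of these results cannot be weakened. They have, however, a second hypothesis, namely that the LRE is true {\em at all times}. When it is not, the available error bounds grow with the disturbance \cite{JOH,ORT,WAN}, or they rely on PE and on independence between the disturbance and part of the regressor \cite{GLU}. This matters under IE, because the excitation may never return. A single faulty sample can then leave a permanent bias of any size.

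Off-line, such {\em outliers} can be removed exactly, by selecting the parameter that violates the fewest equations \cite{FAW,HAL}. Convex estimators succeed under additional conditions on the data \cite{BAK17,KIM}. Tyler's M-estimator \cite{TYL} recovers a hyperplane of $\rea^{q+1}$ from data in general position if the fraction of outliers is below $1/(q+1)$ \cite{ZHA}; see also \cite{HAR,LER}. Tensor liftings pass this type of threshold for randomly perturbed data \cite{BHA}. All these methods work on the stored record. Code sparsifiers \cite{BRA,KHA} compress it while approximately preserving the number of violated equations, but their usual merge-and-reduce implementation stores a number of samples that grows with time.

Less is known for recursive estimators. The one in \cite{BAK16} converges to a ball whose radius depends on the excitation and on the frequency of the outliers. The one in \cite{JEO} approaches the fraction $1/2$, for independent isotropic regressors and corruptions that occur at random instants; see \cite{BAT} for the same corruption model. It is pointed out in \cite{JEO} that the fraction tolerable by a streaming method is open when the adversary also chooses the instants. We know of no estimator with a fixed number of variables that is exact under IE alone and tolerates close to one half of arbitrarily placed outliers. This leads to two key problems (KP).

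\medskip
\noindent{\bf KP1} Recover $\theta$ exactly, with a number of variables independent of the length of the record and of the number of outliers, under a condition arbitrarily close to the one needed off-line.

\medskip
\noindent{\bf KP2} Obtain a comparable tolerance from a differential or difference equation that also withstands measurement noise.

\medskip
Our solution is built in three steps, each of which adapts a known idea.

\medskip
\noindent{\bf S1} The data are {\em lifted} to monomials of degree $r$. This is the linearization used in the Welch--Berlekamp decoder \cite{WEL}. Related liftings appear in \cite{BHA,VID}.

\medskip
\noindent{\bf S2} The lifted samples are kept in a stack with {\em counters}. The update is the Space-Saving rule for frequent items \cite{MET}, a relative of the majority vote of \cite{BOY,MIS}, with equality of items replaced by linear dependence. Its analysis splits the data greedily into independent sets, as done for graphs in \cite{NAG}.

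\medskip
\noindent{\bf S3} For {\bf KP2} the counters are replaced by a recursive form of the {\em weights} of \cite{TYL}, akin to space dilation \cite{SHO}, and ranks are replaced by logarithms of determinants.

\medskip
The contributions are the following.

\medskip
\noindent{\bf C1} We solve {\bf KP1} in DT. Exact recovery holds if, in every direction, the exact informative samples outnumber the corrupted ones by more than a prescribed factor $1+\epsilon$. In CT the count is over time windows. Without outliers the condition is identifiability, so the conclusion of \cite[Proposition 2]{WAN} is obtained under a strictly weaker hypothesis. The estimator needs exact arithmetic, and for small $\epsilon$ its size is exponential in $q$.

\medskip
\noindent{\bf C2} For {\bf KP2} we prove an error bound that decays exponentially in a majority margin and does not involve the amplitude of the outliers. The effect of noise is bounded uniformly in time if the gain is summable, a restriction also made in \cite[Proposition 4]{WAN}.

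\medskip
\noindent{\bf C3} We show that three features of {\bf C1} are unavoidable: the majority, the slack $\epsilon>0$ (for $q\geq 2$) and the lack of differentiability.

\medskip
Section \ref{sec2} extends identifiability to data with outliers, and Section \ref{sec3} gives the main result. The second estimator is the subject of Section \ref{sec4}. The impossibility results are in Section \ref{sec5}, examples in Section \ref{sec6} and conclusions in Section \ref{sec7}. Two lemmata and the acronyms are collected in the appendices.

\medskip
\noindent{\bf Notation.} The Euclidean, $\ell_1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The spectral norm is $\|\cdot\|$, and $e_i$ is the $i$-th unit vector. Time is $t$ in CT, $k$ in DT, and $\tau$ or $s$ in statements that cover both. For a set $\cS$ of instants, $|\cS|$ and $\int_\cS$ mean Lebesgue measure and integral in CT, and cardinality and sum in DT. All CT signals and sets are measurable. The estimate $\hat\theta(\tau)$ uses the data on $[0,\tau)$, and $\tilde\theta:=\hat\theta-\theta$.

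\section{Identifiability in the Presence of Outliers}
\label{sec2}
We study the perturbed LRE
\begin{equation}
\label{lre}
y=\phi^\top\theta+d,
\end{equation}
where nothing is assumed about the size of $\phi$ or of the unknown signal $d$. An instant is {\em clean} if $d=0$, and it is {\em informative} for $v\in\rea^q$ if $\phi^\top v\ne0$. Instants with $\phi=0$ play no role. For a horizon $\tau$ define the set of outliers and two counts,
\begin{align*}
\cB&:=\{s<\tau:\ \phi(s)\ne0,\ d(s)\ne0\},\\
g(v)&:=|\{s<\tau:\ \phi^\top(s)v\ne0,\ d(s)=0\}|,\\
b(v)&:=|\{s<\tau:\ \phi^\top(s)v\ne0,\ d(s)\ne0\}|.
\end{align*}

\begin{definition}
\label{def1}
The regressor is {\em IE on $[0,\tau)$} if $g(v)+b(v)>0$ for all $v\neq0$. For bounded $\phi$ this is the usual condition $\int_{[0,\tau)}\phi\phi^\top\succ0$, which in \cite[Proposition 1]{WAN} characterizes identifiability.
\end{definition}

\begin{definition}
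\label{def2}
Let $\kappa\ge1$. The LRE \eqref{lre} is {\em $\kappa$-identifiable at $\tau$} if
\[
g(v)>\kappa\, b(v)\quad\text{for all } v\ne0 .
\]
\end{definition}

If $d=0$ the two definitions coincide for every $\kappa$. The next statement is a standard observation of sparse error correction, cf. \cite{FAW}. It shows that $\kappa=1$ is the off-line limit.

\begin{proposition}
\label{pro1}
(i) Fix $\phi$, $\tau$ and $\cB$. The vector $\theta$ is the only minimizer of
\[
C(\vartheta):=|\{s<\tau:\ y(s)\ne\phi^\top(s)\vartheta\}|
\]
for all values of the outliers if and only if the LRE is $1$-identifiable at $\tau$.

(ii) No estimator, on-line or off-line, recovers $\theta$ from all records that satisfy $g(v)\ge b(v)$ and $g(v)>0$ for all $v\ne0$.
\end{proposition}

\begin{proof}
We have $C(\theta+v)-C(\theta)\ge g(v)-b(v)$, with equality if $d=\phi^\top v$ at the outliers that are informative for $v$. This gives (i). For (ii) let $\phi=e_i$ on $[2i-2,2i)$, $i=1,\dots,q$, and $\phi=0$ afterwards. Let $y=1$ on $[0,1)$ and $y=0$ elsewhere. For $\tau\geq 2q$ the stated conditions hold both with $\theta=0$ and with $\theta=e_1$.
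\end{proof}

\begin{remark}
Since $\phi$ is the {\em measured} regressor and is arbitrary, an instant at which both $\phi$ and $y$ are falsified is just an outlier. The same applies to data generated by an earlier value of the parameter. The outliers may be chosen with full knowledge of $\theta$ and of the estimator.
\end{remark}

\section{Main Result}
\label{sec3}
\subsection{The lifted regression}
Let $\psi_j(z)$ be the vector of the
\[
D_j:=\binom{j+q-1}{q-1}
\]
monomials of degree $j$ in $z\in\rea^q$, with $\psi_0=1$. For $j\geq 1$ let $S_j(v)\in\rea^{D_j\times D_{j-1}}$ be the matrix of multiplication by $z^\top v$, that is,
\begin{equation}
\label{mul}
S_j^\top(v)\psi_j(z)=(z^\top v)\psi_{j-1}(z).
\end{equation}
It is linear in $v$ and each $S_j(e_i)$ has orthonormal columns. Hence $\|S_j(v)\|\le|v|_1$.

Fix a degree $r\ge1$ and put $n:=D_r+D_{r-1}$. Define the {\em lifted sample} $\chi\in\rea^n$ and two matrices by
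\[
\chi:=\begin{bmatrix}\psi_r(\phi)\\ y\,\psi_{r-1}(\phi)\end{bmatrix},\quad
T(\vartheta):=\begin{bmatrix}-S_r(\vartheta)\\ I\end{bmatrix},\quad
K:=\begin{bmatrix}I\\ S_r^\top(\theta)\end{bmatrix}.
\]
From \eqref{lre} and \eqref{mul},
\begin{align}
\label{res}
T^\top(\vartheta)\chi&=(y-\phi^\top\vartheta)\,\psi_{r-1}(\phi),\\
\label{cle}
\chi&=K\psi_r(\phi)+\col\big(0,d\,\psi_{r-1}(\phi)\big).
\end{align}
The tolerance of our estimators is given by
\[
\kappa_1:=\frac{D_r}{D_{r-1}}=1+\frac{q-1}{r},\quad
\kappa_2:=\frac{D_r}{D_{r-2}}=\kappa_1\Big(1+\frac{q-1}{r-1}\Big),
\]
where $\kappa_2$ is defined for $r\ge2$. Both tend to one as $r\to\infty$.

\subsection{The DT estimator}
\begin{proposition}
\label{pro2}
Consider the DT LRE \eqref{lre} with arbitrary $\phi$ and $d$. The {\em stack estimator} keeps a list, initially empty, of samples $(\phi_i,y_i)$ with lifts $\chi_i$ and integer counters $N_i$. A new sample is ignored if $\phi=0$. Otherwise it is processed as follows.
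\begin{itemize}
\item If its lift $\chi$ is not in the span of the $\chi_i$, it is appended with counter $1$.
\item If $\chi=\sum_i a_i\chi_i$, an index $i$ with the smallest counter among those with $a_i\ne0$ is selected. The new sample replaces the $i$-th one and receives the counter $N_i+1$.
\end{itemize}
Define
\begin{equation}
\label{cost}
\begin{aligned}
V_j&:=\operatorname{span}\{\chi_i:\ N_i\ge j\},\\
J(\vartheta)&:=\sum_{j\ge1}\dim\big(T^\top(\vartheta)V_j\big).
\end{aligned}
\end{equation}
While the stored regressors do not span $\rea^q$, let $\hat\theta=\theta_0$, an arbitrary vector. Afterwards, let $\hat\theta$ minimize $J$ among the solutions of the nonsingular systems formed by $q$ of the stored equations $y_i=\phi_i^\top\vartheta$.

Then the list never has more than $n$ entries, and
\[
\hat\theta(k)=\theta
\]
at every $k$ at which one of the following holds:
\begin{itemize}
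\item[(a)] $r\ge2$ and the LRE is $\kappa_2$-identifiable;
\item[(b)] $g(v)>\kappa_1|\cB|$ for all $v\ne0$.
\end{itemize}
In particular, given $\epsilon\in(0,1]$, take $r=2+\lceil3(q-1)/\epsilon\rceil$. Then $n\le2(20/\epsilon)^{q-1}$, and $\hat\theta(k)=\theta$ whenever the LRE is $(1+\epsilon)$-identifiable at $k$.
\end{proposition}

\begin{proof}
Both operations preserve the linear independence of the $\chi_i$. Hence there are at most $n$ of them and the coefficients $a_i$ are unique. They are not all zero, because $\phi\neq 0$ implies $\chi\ne0$.

Let $\cP_j$ be the set of past instants whose sample received the counter $j$ on arrival. These sets partition the past instants with $\phi\ne0$. We claim that
\begin{equation}
\label{inv}
(\chi(s))_{s\in\cP_j}\text{ is a basis of }V_j,\quad j\ge1.
\end{equation}
This is true for the empty list. Appending a sample adds one independent vector to $V_1$ and changes no other $V_j$. Suppose now that $\chi$ replaces $\chi_i$, and let $j^*=N_i+1$ be its counter. For $j<j^*$, all vectors in the expansion of $\chi$ are among the generators of $V_j$, so the exchange leaves $V_j$ unchanged. The space $V_{j^*}$ did not contain $\chi$, since the expansion involves $\chi_i$. It gains $\chi$ and loses no generator. The spaces with $j>j^*$ are not affected. This proves \eqref{inv} by induction.

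For a set $\cS$ of instants let $\rho_l(\cS)$ be the rank of the family $(\psi_l(\phi(s)))_{s\in\cS}$. By \eqref{res} and \eqref{inv},
\begin{equation}
\label{costp}
J(\vartheta)=\sum_{j\geq 1}\rho_{r-1}\big(\{s\in\cP_j:\ y(s)\ne\phi^\top(s)\vartheta\}\big).
\end{equation}
Thus $J$ accounts for all past samples, including the discarded ones.

Fix $v\ne0$. Within $\cP_j$, let $\cG_j$ be the set of clean instants that are informative for $v$, $\cB_j$ the set of outliers that are informative for $v$, and $\cB^0_j$ the set of the remaining outliers. On $\cG_j$ the vectors $\chi=K\psi_r(\phi)$ are independent, hence so are the $\psi_r(\phi)$. That is, $\rho_r(\cG_j)=|\cG_j|$, and Lemma \ref{lem1} gives
\begin{equation}
\label{ranks}
\rho_{r-1}(\cG_j)\ge\frac{|\cG_j|}{\kappa_1},\qquad
\rho_{r-2}(\cG_j)\ge\frac{|\cG_j|}{\kappa_2},
\end{equation}
the latter for $r\ge2$. The vector $\theta+v$ violates all equations in $\cG_j\cup\cB_j^0$, whereas $\theta$ violates exactly those in $\cB_j\cup\cB_j^0$.

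In case (b), \eqref{costp} and \eqref{ranks} yield
\[
J(\theta+v)\ge g(v)/\kappa_1>|\cB|\ge J(\theta).
\]

In case (a), the contribution of $\cB_j^0$ has to be cancelled. Apply $S_{r-1}^\top(v)$ to the span of the vectors $\psi_{r-1}(\phi(s))$, $s\in\cG_j\cup\cB_j^0$. By \eqref{mul} it annihilates those of $\cB_j^0$, and it maps those of $\cG_j$ to nonzero multiples of $\psi_{r-2}(\phi(s))$. The rank--nullity theorem gives Castelnuovo's inequality
\[
\rho_{r-1}(\cG_j\cup\cB_j^0)\ge\rho_{r-1}(\cB_j^0)+\rho_{r-2}(\cG_j).
\]
On the other hand,
\[
\rho_{r-1}(\cB_j\cup\cB_j^0)\le\rho_{r-1}(\cB_j^0)+|\cB_j|.
\]
Subtracting, summing over $j$ and using \eqref{ranks}, we obtain
\[
J(\theta+v)-J(\theta)\ge g(v)/\kappa_2-b(v)>0 .
\]
In both cases $\theta$ is therefore the only minimizer of $J$ on $\rea^q$.

Next we check that the finite search finds it. If $v$ is orthogonal to all stored regressors, the matrix $[\,S_r^\top(v)\ \ 0\,]$ annihilates $V_1$, which contains all past lifts with $\phi\neq0$. Then $g(v)=0$, so $v=0$. Hence the stored regressors span $\rea^q$. Take a maximal independent set among the regressors of the stored equations satisfied by $\theta$. Complete it to a basis with stored regressors, and let $\vartheta$ solve the resulting system. Every stored equation satisfied by $\theta$ is satisfied by $\vartheta$. By \eqref{res} and \eqref{cost}, $J(\vartheta)\le J(\theta)$. Thus $\vartheta=\theta$ is among the candidates, and $\hat\theta(k)=\theta$.

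Finally, the stated $r$ gives $\kappa_2\le(1+\epsilon/3)^2\le1+\epsilon$. If $q=1$ then $n=2$. Otherwise $(r+q-1)/(q-1)\le7/\epsilon$, and
\[
n\le2D_r\le2(7e/\epsilon)^{q-1}\le2(20/\epsilon)^{q-1}.\qedhere
\]
\end{proof}

\begin{remark}
\label{rem2}
Let $d=0$ and let $\phi$ be IE on $[0,k_c)$. The error equals $\tilde\theta(0)$ until the regressors span $\rea^q$, and is zero from then on. Hence $|\tilde\theta(k)|\le e^{a(k_c-k)}|\tilde\theta(0)|$ for all $a>0$, which is the conclusion of \cite[Proposition 2]{WAN}. Finite convergence time is well known in this case. What is new is that it survives the outliers.
\end{remark}

\begin{remark}
At most $n$ of the nonzero spaces $V_j$ are distinct, and there are at most $\binom nq$ candidates. The number of arithmetic operations per step thus depends only on $q$ and $r$. At time $k$ the counters do not exceed $k$. No bound on $\theta$, on the excitation level or on the number of outliers enters the design.
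\end{remark}

\begin{remark}
If any $q$ of the regressors are independent, then $g(v)\ge k-|\cB|-q+1$, and (b) holds whenever
\[
|\cB|<\frac{k-q+1}{2+(q-1)/r}.
\]
With $r=1$, a stack of $q+1$ samples asymptotically attains the off-line fraction $1/(q+1)$ of \cite{HAR,ZHA}. Increasing $r$ gives any fraction below $1/2$. For fixed dimension and exact arithmetic, this answers the question of \cite{JEO} on the fraction that a streaming method can tolerate.
\end{remark}

\subsection{The CT estimator}
Fix a length $h>0$ and divide time into the windows $[kh,(k+1)h)$. Call a window clean if $d=0$ almost everywhere on it, and informative for $v$ if $\phi^\top v$ is not almost everywhere zero on it. Among the completed windows that are informative for $v$, let $g_h(v)$ count the clean ones and $b_h(v)$ the others.

\begin{proposition}
\label{pro3}
Consider the CT LRE \eqref{lre} with $\phi$ and $y$ locally square integrable. Fix integers $r\ge2$ and $\ell\ge q$, and let $u_i:=\col(1,i,\dots,i^{q-1})$. On each window compute $\Psi:=\int\phi\phi^\top$ and $Z:=\int\phi y$. At its end, pass the samples
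\[
(\Psi u_i,\ u_i^\top Z),\quad i=1,\dots,\ell,
\]
to the stack estimator. Then $\hat\theta(t)=\theta$ at every $t$ at which
\[
g_h(v)>\frac{\kappa_2\,\ell}{\ell-q+1}\,b_h(v)\quad\text{for all }v\ne0 .
\]
The factor is arbitrarily close to one for large $r$ and $\ell$. If $d=0$ and $\phi$ is IE on $[0,t_c)$, the condition holds for all $t\ge t_c+h$.
\end{proposition}

\begin{proof}
A clean window has $Z=\Psi\theta$, so its samples are clean. A window is informative for $v$ if and only if $\Psi v\ne0$. In that case $u_i^\top\Psi v$ is a nonzero polynomial in $i$ of degree at most $q-1$, so at least $\ell-q+1$ of its samples are informative. Otherwise none is. The generated DT record therefore has $g(v)\ge(\ell-q+1)g_h(v)$ and $b(v)\le\ell\, b_h(v)$, and Proposition \ref{pro2}(a) applies. In the last claim $b_h(v)=0$ and $g_h(v)\geq1$.
\end{proof}

\section{A Robust Version of the Estimator}
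\label{sec4}
The rank tests of the stack estimator do not tolerate noise on the clean samples. In this section the rank is replaced by
\[
\cL\{X\}:=\log\det(I+X),\qquad X\succeq0 .
\]
This function is increasing in $X$, and $\cL\{X\}\ge\log(1+\tr X)$. For $X,Y\succeq0$ of size $D$, a matrix $H$ and $a>0$, it satisfies
\begin{subequations}
\begin{align}
\label{l1}
\cL\{X+Y\}&\le\cL\{X\}+\tr Y,\\
\label{l2}
\cL\{HXH^\top\}&\le\cL\{\|H\|^2X\},\\
\label{l3}
\cL\{aX\}&\ge\cL\{X\}+D\log\min\{1,a\}.
\end{align}
\end{subequations}
These follow, respectively, from concavity, from $\cL\{HXH^\top\}=\cL\{X^{1/2}H^\top HX^{1/2}\}$, and from $I+aX\succeq\min\{1,a\}(I+X)$.

\subsection{Exponential convergence}
Let the gain $\gamma(\tau)$ be locally bounded, zero where $\phi=0$ and positive elsewhere. Put $\mu(\cS):=\int_\cS\gamma$. The {\em weighted estimator} has the state $M\in\rea^{n\times n}$, with $M(0)=I$ and
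\begin{equation}
\label{mdyn}
\begin{aligned}
\dot M&=w\chi\chi^\top,& w&:=\frac{\gamma}{\chi^\top M^{-1}\chi}&&\text{in CT},\\
M^+&=M+w\chi\chi^\top,& w&:=\frac{e^\gamma-1}{\chi^\top M^{-1}\chi}&&\text{in DT}.
\end{aligned}
\end{equation}
Here $M^+(k)=M(k+1)$, and $w:=0$ where $\phi=0$. By Lemma \ref{lem2} the solution exists for all times. For a vector signal $x$ write
\[
\langle x\rangle_\cS:=\int_\cS w\,xx^\top ,
\]
and abbreviate $\psi:=\psi_{r-1}(\phi)$. By \eqref{res},
\[
R(\vartheta):=T^\top(\vartheta)\,[M(\tau)-I]\,T(\vartheta)=\big\langle(y-\phi^\top\vartheta)\psi\big\rangle_{[0,\tau)} .
\]
Define $J_w(\vartheta):=\cL\{R(\vartheta)\}$ and $Q(\vartheta):=\tr R(\vartheta)$. The quadratic function $Q$ is strictly convex if and only if $\phi$ is IE on $[0,\tau)$. While it is not, set $\hat\theta=\theta_0$. Once it is, $J_w\ge\log(1+Q)$ is coercive, and we let $\hat\theta$ be any global minimizer of $J_w$.

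For $r=1$ this is weighted least squares, with a matrix state of size $q+1$. For larger $r$ one minimizes the polynomial $e^{J_w}$, whose degree does not depend on time.

To state the result, take any set $\cO\subset[0,\tau)$ of instants to be regarded as outliers. On its complement $\cC:=[0,\tau)\setminus\cO$ the signal $d$ is regarded as noise. For $\sigma\in(0,1)$ define the {\em margin} and the {\em noise level}
\begin{align*}
m&:=\inf_{|u|_1=1}\mu\big(\{s\in\cC:\ |\phi^\top u|>\sigma|\phi|_\infty\}\big)-\kappa_1\mu(\cO),\\
E&:=e^{\mu([0,\tau))}\int_\cC\gamma\,\frac{d^2}{|\phi|_\infty^2}.
\end{align*}
Integrands containing $\gamma$ are taken as zero where $\phi=0$. The estimator uses neither $\cO$ nor $\sigma$.

\begin{proposition}
\label{pro4}
Consider the LRE \eqref{lre}, in CT or DT, with the weighted estimator of degree $r\ge1$. Let $c:=1+|\theta|_1^2$.

(i) If $d=0$ and $\phi$ is IE on $[0,\tau)$, then $\hat\theta(\tau)=\theta$.

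(ii) If $m-4\kappa_1E>D_r\log c$, then
\begin{equation}
\label{bound}
|\tilde\theta(\tau)|_1\le\frac{2c}{\sigma}\exp\Big(-\frac{m-4\kappa_1E}{2D_r}\Big),
\end{equation}
whatever the values of $d$ on $\cO$.

(iii) Let $\cO=\cB$, and let the gain be a constant $\gamma$ where $\phi\ne0$. Suppose that, for some $\sigma$, $\alpha>0$ and $\alpha_0$, we have $m/\gamma\ge\alpha\tau-\alpha_0$ for all $\tau$, a condition that does not depend on $\gamma$. Then, for every $\theta$, the error $\tilde\theta$ converges to zero exponentially, with rate at least $\gamma\alpha/(2D_r)$.
\end{proposition}

\begin{proof}
In (i), $J_w(\theta)=0$. Hence $Q(\hat\theta)=Q(\theta)=0$, and strict convexity gives $\hat\theta=\theta$. Claim (iii) follows from (ii) with $E=0$.

We prove (ii) by comparing $J_w(\theta)$ with $J_w(\hat\theta)$. Since $m>0$, the regressor is IE and $\hat\theta$ minimizes $J_w$. Each product of $\psi$ with an entry of $\phi$ is a subvector of $\chi$, so $|\chi|\ge|\phi|_\infty|\psi|$. With \eqref{wb} of Lemma \ref{lem2} this gives
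\begin{equation}
\label{noise}
\tr\langle d\psi\rangle_\cC\le E .
\end{equation}
The matrix $T:=T(\theta)$ satisfies $I\preceq T^\top T\preceq cI$. Using \eqref{upp} with $\cS=\cO$, and then \eqref{l1} and \eqref{noise},
\begin{align}
\nonumber
J_w(\theta)&\le\log\det\big(T^\top M(\tau)T\big)\\
\nonumber
&\le\mu(\cO)+\log\det\big(T^\top T+\langle d\psi\rangle_\cC\big)\\
\label{jup}
&\le\mu(\cO)+D_{r-1}\log c+E .
\end{align}

Assume $v:=\tilde\theta(\tau)\ne0$. Let $\cG$ be the set in the definition of $m$ for $u=v/|v|_1$, and put
\[
a:=\tfrac12\sigma^2|v|_1^2,\qquad A:=\langle\psi_r(\phi)\rangle_\cG .
\]
On $\cG$ we have
\[
(y-\phi^\top\hat\theta)^2+d^2\ge\tfrac12(\phi^\top v)^2\ge a|\phi|_\infty^2 .
\]
Therefore, by \eqref{l1} and \eqref{noise},
\begin{equation}
\label{jlow}
J_w(\hat\theta)+E\ge\cL\big\{a\langle|\phi|_\infty\psi\rangle_\cG\big\}\ge\frac{1}{\kappa_1}\cL\{aA\}.
\end{equation}
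The last step is Lemma \ref{lem1}, applied to the image under $s\mapsto\phi/|\phi|_\infty$ of the measure on $\cG$ with density $aw|\phi|_\infty^{2r}$. This measure is finite by \eqref{wb}.

To bound $A$ from below, note that \eqref{cle} implies
\[
\langle\chi\rangle_\cG\preceq2KAK^\top+2\langle\col(0,d\psi)\rangle_\cG,
\]
where $\|K\|^2\le c$. Then \eqref{low}, \eqref{l1}, \eqref{l2} and \eqref{noise} give $\mu(\cG)\le\cL\{2cA\}+2E$. With $\eta:=\min\{1,a/(2c)\}$, inequality \eqref{l3} yields
\begin{equation}
\label{alow}
\cL\{aA\}\ge\mu(\cG)-2E+D_r\log\eta .
\end{equation}

Combine \eqref{jup}--\eqref{alow} with $J_w(\hat\theta)\le J_w(\theta)$ and $\kappa_1D_{r-1}=D_r$. The result is
\begin{align*}
D_r\log(\eta/c)&\le-\mu(\cG)+\kappa_1\mu(\cO)+2(1+\kappa_1)E\\
&\le-m+4\kappa_1E .
\end{align*}
The hypothesis forces $\eta<1$. Hence $\eta/c=\sigma^2|v|_1^2/(4c^2)$, and \eqref{bound} follows.
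\end{proof}

\begin{remark}
The margin $m$ is a quantitative form of condition (b) of Proposition \ref{pro2}, in that all outliers are counted in every direction. Multiplying the gain by a constant multiplies $m$ by the same constant. So, without noise, any positive margin gives any prescribed accuracy for a sufficiently high gain. The price is a higher sensitivity to noise and a large state, since $\det M(\tau)=e^{\mu([0,\tau))}$.
\end{remark}

\subsection{Persistent noise}
For a summable gain the state is bounded and the estimates are uniform in time.

\begin{proposition}
\label{pro5}
Let $\gamma=\gamma_0\min\{1,|\phi|_\infty^2\}$, with $\gamma_0(\tau)>0$ locally bounded and $\Gamma:=\int_{[0,\infty)}\gamma_0<\infty$.

(i) If $|d|\le\delta$ outside $\cO$, then $E\le\bar E:=\Gamma e^\Gamma\delta^2$. Hence Proposition \ref{pro4}(ii) holds at all times with $\bar E$ in place of $E$.

(ii) Let $\phi$ be IE on $[0,\tau_c)$, and let $\lambda>0$ be the least eigenvalue of $\int_{[0,\tau_c)}\gamma\phi\phi^\top/(|\phi|^2+y^2)$. For {\em every} disturbance and all $\tau\ge\tau_c$,
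\[
|\hat\theta(\tau)|\le2\sqrt{(e^\Gamma-1)/\lambda}.
\]
If $|d|\le\delta$ at all times, then also
\[
|\tilde\theta(\tau)|\le2\sqrt{(e^{\bar E}-1)/\lambda}.
\]
\end{proposition}

\begin{proof}
Claim (i) is immediate from the definition of $E$. For (ii), use \eqref{wb} and $|\chi|^2\le(|\phi|^2+y^2)|\psi|^2$ to get
\[
\int_{[0,\tau)} w|\psi|^2\phi\phi^\top\succeq\lambda I .
\]
For any $\vartheta$, the triangle inequality and $J_w(\hat\theta)\le J_w(\vartheta)$ then give
\[
\sqrt\lambda\,|\hat\theta-\vartheta|\le Q^{1/2}(\hat\theta)+Q^{1/2}(\vartheta)\le2\sqrt{e^{J_w(\vartheta)}-1}.
\]
Now $J_w(0)\le\Gamma$, by \eqref{upp} with $T=T(0)$ and $\cS=[0,\tau)$. If $|d|\le\delta$, then $J_w(\theta)\le\bar E$, by \eqref{l1} and \eqref{noise} with $\cO=\emptyset$. Take $\vartheta=0$ and $\vartheta=\theta$.
\end{proof}

\section{Limits of On-line Outlier Rejection}
\label{sec5}
Proposition \ref{pro1} shows that a majority is needed. Here we show that the slack $\epsilon$ and the non-smooth update in Proposition \ref{pro2} are needed too. Call a deterministic estimator {\em $\kappa$-exact} if $\hat\theta\to\theta$ for every record that is $\kappa$-identifiable at all sufficiently large times. Its {\em state} is whatever it retains from the past data.

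\subsection{Necessity of the slack}
\begin{proposition}
\label{pro6}
Let $q\ge2$, and let the integer $\ell\ge1$ satisfy $\kappa(2\ell-1)<2\ell$. For a set $X$ of $\ell$ real numbers, present to a $\kappa$-exact DT estimator the samples
\[
\phi=e_1+xe_2,\quad y=0,\qquad x\in X,
\]
each one twice, in increasing order of $x$. Then the resulting state determines $X$.

Consequently, if the state lies in $\rea^p$ and depends continuously on $X$ in some nonempty open set, then $p\ge\ell$. If $X$ ranges over the $\ell$-element subsets of $\{1,\dots,2\ell\}$, the state needs at least $\ell$ bits. One may take $\ell=\lfloor1/(2\epsilon)\rfloor$ if $\kappa=1+\epsilon$ with $0<\epsilon\le 1/2$, and any $\ell$ if $\kappa=1$.
\end{proposition}

\begin{proof}
Suppose that $X\ne X'$ lead to the same state. Pick $x_0\in X'\setminus X$ and put $v_0:=e_2-x_0e_1$. Continue both records in the same way. First present $2\ell-1$ samples with $\phi=e_2$ and $y=1$. Then present $2\ell$ copies of each vector of a basis of $v_0^\perp$, with $y=0$. From then on let $\phi=0$ and $y=0$.

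Read the first record with $\theta=0$. It has $2\ell-1$ outliers, and $g(v)\ge2\ell$ for all $v\ne0$. Indeed, the initial samples provide this count if $v$ is parallel to $v_0$, and the copies of some basis vector provide it otherwise.

Read the second record with $\theta=v_0$. Its outliers are the $2\ell-2$ initial samples with $x\ne x_0$. The samples with $\phi=e_2$, $y=1$ are now clean, so $g(v)\ge2\ell-1>\kappa(2\ell-2)$ for all $v\neq0$.

Both records are $\kappa$-identifiable from some time on, and their estimates coincide after the first $2\ell$ samples. This is a contradiction. The consequences follow from invariance of domain and from $\binom{2\ell}{\ell}\ge2^\ell$.
\end{proof}

\begin{remark}
The continuity assumption holds for every update made of a bounded number of arithmetic operations and comparisons, since such a map is semialgebraic. For $q=2$ the stack has $n=2r+1=O(1/\epsilon)$ entries. Its order is thus optimal in this class.
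\end{remark}

\subsection{Necessity of a non-smooth update}
\begin{proposition}
\label{pro7}
Let the state $x$ of an estimator evolve in an open subset of $\rea^p$, from a fixed initial value, according to $\dot x=f(t,x,\phi,y)$ or $x^+=f(k,x,\phi,y)$. Assume that the solutions are unique and exist for all times, and that $f$ is continuously differentiable for each fixed $\phi\ne0$. Let $\phi$ be piecewise constant and nonzero on $[0,\tau_0)$.

Then there are two records with different parameters that lead to the same $x(\tau_0)$. In DT each has at most $p$ outliers. In CT the outliers of each lie in at most $p$ intervals, of total length less than any prescribed $\beta>0$. Consequently, the estimator is not $\kappa$-exact for any $\kappa$, whatever its output map.
\end{proposition}

\begin{proof}
A {\em pattern} of size $j$ modifies the clean output $\phi^\top\theta$ as follows. In DT it fixes $j$ instants, at which $y$ takes free values $\xi_1,\dots,\xi_j$. In CT it fixes times $t_i$ and values $a_i$, and sets $y=a_i$ on $[t_i,t_i+\xi_i]$, $i=1,\dots,j$. Here the lengths $\xi_i>0$ are free, subject to $\sum_i\xi_i<\beta$ and to the intervals being disjoint and interior to intervals of constancy of $\phi$. In both cases $x(\tau_0)=G(\theta,\xi)$, with $G$ continuously differentiable on an open set.

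Call $(\theta,\xi)$ {\em regular} if $\partial_\xi G$ has rank $j$. This is an open condition, it is vacuous for $j=0$, and it implies $j\le p$. Choose a pattern of maximal size among those with a regular point. We claim that, at each of its regular points,
\begin{equation}
\label{range}
\operatorname{range}\partial_\theta G\subset\operatorname{range}\partial_\xi G .
\end{equation}

In DT, the derivative of $x(\tau_0)$ with respect to any unmodified $y(k)$ lies in the range of $\partial_\xi G$, for otherwise $k$ could be added to the pattern. The chain rule gives \eqref{range}.

In CT, let $\Phi(t)$ be the transition matrix from $t$ to $\tau_0$ of the variational equation, and put
\[
\zeta(t,a):=\Phi(t)\big[f(t,x(t),\phi,a)-f(t,x(t),\phi,\phi^\top\theta)\big].
\]
Then $\partial G/\partial\xi_i=\zeta(t_i+\xi_i,a_i)$. Let $t\in(0,\tau_0)$ be an unmodified time at which $\phi$ does not switch. If $\zeta(t,a)$ were outside the range of $\partial_\xi G$ for some $a$, we could add a short interval at $t$ with the value $a$. By continuity, the larger pattern would have a regular point. Hence $\zeta(t,a)$ is in that range for all $a$, and so is its derivative $\Phi(t)\partial_yf$ at $a=\phi^\top\theta$. Since $\partial_\theta G$ is the integral of $\Phi\,\partial_yf\,\phi^\top$ over the unmodified times, \eqref{range} follows.

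Thus $G$ has constant rank $j$ near a regular point, and its level set there is a manifold of dimension $q$. As $\partial_\xi G$ is injective, $\theta$ is not constant on this manifold. This gives the two records.

For the last claim, let $\phi$ take each of the values $e_1,\dots,e_q$ for a sufficiently long time, and let $\phi=0$ and $y=0$ from $\tau_0$ on. Both records are then $\kappa$-identifiable, and their estimates agree after $\tau_0$.
\end{proof}

\begin{remark}
Proposition \ref{pro7} applies to the G+D estimator and to \eqref{mdyn}, both with constant gains. It explains why the right-hand side of \eqref{bound} cannot be replaced by zero for a finite margin.
\end{remark}

\section{Examples}
\label{sec6}
The following examples have $q=2$ and can be checked by hand.

\subsection{A run of the stack estimator}
Take $r=1$, so that $\chi=\col(\phi,y)$ and $J(\vartheta)$ is the largest counter of a stored equation violated by $\vartheta$. Let $\phi(k)=\col(1,k)$ for $k=0,\dots,4$, with one outlier at $k=1$. The first three samples enter with counter $1$. Sample $3$ is a combination of samples $0$ and $2$. It replaces one of them and receives the counter $2$. Sample $4$ replaces the other, also with counter $2$. Now $J(\theta)=1$ and $J(\vartheta)=2$ for all $\vartheta\ne\theta$. Hence $\hat\theta(5)=\theta$, whatever the size of the outlier.

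\subsection{Persistent outliers without PE}
Let $\phi(0)=e_2$ be clean and $\phi(k)=e_1$ for $k\ge1$. Suppose that, from some time on, at most $45\%$ of the latter samples received so far are outliers. The direction $e_2$ is excited only once, while $|\cB|$ may grow without bound, in which case (b) fails. Condition (a) holds from that time on with $r=11$, since $\kappa_2=6/5<55/45$.

\subsection{Comparison with least absolute deviations}
In CT let $\phi=\col(\sin t,\cos t)$ and $|\cB|\le\beta t+\beta_0$. For $|u|_1=1$, the inequality $|\phi^\top u|\le\sigma|\phi|_\infty$ holds on a fraction at most $\sqrt2\sigma$ of each period. Proposition \ref{pro4}(iii) therefore applies if
\[
\alpha=1-\sqrt2\sigma-(2+1/r)\beta>0 .
\]
The weighted estimator thus converges exponentially for every $\beta<r/(2r+1)$, for instance for $\beta<2/5$ with $r=2$.

In contrast, let $d=\cos t$ within distance $t_0<\pi/2$ of the multiples of $\pi$, and $d=0$ elsewhere. Over an interval of length $\pi$, the integral of the absolute residual is $2\sin t_0$ at $\theta$ and $2-2\sin t_0$ at $\theta+e_2$. So even off-line $\ell_1$ regression fails as soon as $\beta=2t_0/\pi>1/3$.

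\section{Conclusions and Future Research}
\label{sec7}
Exact on-line estimation under identifiability does not require the LRE to hold at all times. It suffices that it hold exactly for a clear majority of the informative samples, or windows, in each direction. A fixed number of samples and counters is then enough. A smooth recursion cannot be exact in this generality, but its error can be made exponentially small in the margin. The following questions remain open.
\begin{itemize}
\item For $q\ge3$ there is a gap between the memory $2(20/\epsilon)^{q-1}$ and the lower bound of order $1/\epsilon$. We do not know whether a size polynomial in $q$ is possible for fixed $\epsilon$.
\item Our noise bounds are uniform in time only for summable gains. It would be useful to have one estimator that is exact without noise and whose error is proportional to the noise level.
\item The use of these estimators in adaptive control has not been studied here. The filters that generate the LRE spread a measurement outlier over time, so filters with finite memory would be the natural choice.
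\end{itemize}

\appendices
\section{Preliminary Lemmata}
The first lemma compares consecutive degrees of the lifting. Its rank version is a weak form of Macaulay's bound on Hilbert functions \cite{MAC}. The proof uses minimal monic polynomials, as in Zaharjuta's work on the transfinite diameter \cite{ZAH}.

\begin{lemma}
\label{lem1}
Let $\nu$ be a finite nonnegative measure on $\{z\in\rea^q:|z|_\infty\le1\}$, and let $F_j:=\cL\{\int\psi_j\psi_j^\top d\nu\}$. Then, for $j\ge1$,
\[
F_j/D_j\le F_{j-1}/D_{j-1}.
\]
Likewise, $\rho_j(\cS)/D_j\le\rho_{j-1}(\cS)/D_{j-1}$ for every finite set $\cS$ of instants with $\phi\ne0$.
\end{lemma}

\begin{proof}
For a homogeneous polynomial $P$, let $\|P\|_\nu^2$ be the sum of the squares of its coefficients plus $\int P^2d\nu$. The Gram matrix of the monomials of degree $j$ is $I+\int\psi_j\psi_j^\top d\nu$. Order the monomials of each degree lexicographically. For a multi-index $\alpha$, let $\omega_\alpha$ be the minimum of $\log\|z^\alpha+P\|_\nu^2$ over the combinations $P$ of the preceding monomials of the same degree. Gram--Schmidt orthogonalization gives
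\[
F_j=\sum_{|\alpha|_1=j}\omega_\alpha .
\]
Multiplication by $z_i$ preserves the order of the monomials and the coefficients. It does not increase the integral, because $|z_i|\le1$. Hence $\omega_{\beta+e_i}\le\omega_\beta$, and
\begin{align*}
jF_j&=\sum_{|\alpha|_1=j}\sum_{i=1}^q\alpha_i\omega_\alpha
=\sum_{|\beta|_1=j-1}\sum_{i=1}^q(\beta_i+1)\omega_{\beta+e_i}\\
&\le(j+q-1)F_{j-1}.
\end{align*}
Since $D_j/D_{j-1}=(j+q-1)/j$, the first claim follows. For the second, put a mass $a$ at $\phi(s)/|\phi(s)|_\infty$ for each $s\in\cS$. Then $F_j/\log a\to\rho_j(\cS)$ as $a\to\infty$.
\end{proof}

The second lemma takes the place of \eqref{inv} for the weighted estimator.

\begin{lemma}
\label{lem2}
System \eqref{mdyn} has a unique solution, defined for all times, and $\log\det M(\tau)=\mu([0,\tau))$. Let $\cS\subset[0,\tau)$, let $\cS':=[0,\tau)\setminus\cS$, and let $T$ be a matrix with $n$ rows and full column rank. Then
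\begin{gather}
\label{low}
\cL\{\langle\chi\rangle_\cS\}\ge\mu(\cS),\\
\label{upp}
\log\frac{\det(T^\top M(\tau)T)}{\det(T^\top T+\langle T^\top\chi\rangle_{\cS'})}\le\mu(\cS).
\end{gather}
Moreover, at every $s<\tau$ with $\phi(s)\ne0$,
\begin{equation}
\label{wb}
\gamma\le w|\chi|^2\le\gamma\, e^{\mu([0,\tau))}.
\end{equation}
\end{lemma}

\begin{proof}
In CT the right-hand side of \eqref{mdyn} depends on $\chi$ only through $\chi/|\chi|$. It is thus locally Lipschitz in $M\succ0$, uniformly on bounded time intervals. It also lies between $0$ and $\gamma M$, by the Cauchy--Schwarz inequality. Hence there is a unique global Carath\'eodory solution. In both CT and DT, $M(s)=I+\langle\chi\rangle_{[0,s)}\succeq I$.

Consider a matrix $X(s)=X(0)+\langle x\rangle_{\cS\cap[0,s)}$ with $X(0)\succ0$. The function $\log\det X$ changes only on $\cS$. There its derivative is $wx^\top X^{-1}x$ in CT, and its increment is $\log(1+wx^\top X^{-1}x)$ in DT. By the definition of $w$, this quantity is at least $\gamma$ if $x^\top X^{-1}x\ge\chi^\top M^{-1}\chi$, and at most $\gamma$ under the reverse inequality. The choice $X=M$, $\cS=[0,\tau)$ gives the formula for the determinant.

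For \eqref{low}, take $x=\chi$ and $X(0)=I$. Then $X(s)\preceq M(s)$, so the first alternative holds.

For \eqref{upp}, take $x=T^\top\chi$ and $X(0)=T^\top T+\langle x\rangle_{\cS'}$. Then $X(s)\succeq T^\top M(s)T$ for $s\le\tau$, with equality at $s=\tau$. Therefore
\[
TX^{-1}T^\top\preceq T(T^\top MT)^{-1}T^\top\preceq M^{-1},
\]
and the second alternative holds.

Finally, $I\preceq M(s)\preceq\det M(s)\,I=e^{\mu([0,s))}I$. This gives \eqref{wb} in CT. In DT use, in addition, $\gamma\le e^\gamma-1\le\gamma e^\gamma$.
\end{proof}

\section{List of Acronyms}
\begin{center}
\begin{tabular}{l|l}
\hline
CT & Continuous time\\
DT & Discrete time\\
G+D & The interlaced estimator of \cite{WAN}\\
IE & Interval excitation\\
KP & Key problem\\
LRE & Linear regression equation\\
PE & Persistent excitation\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{BAK16}
L. Bako, Adaptive identification of linear systems subject to gross errors, {\em Automatica}, vol. 67, 2016.

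\bibitem{BAK17}
L. Bako, On a class of optimization-based robust estimators, arXiv:1705.02837, 2017.

\bibitem{BAT}
E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell and T. Wu, Quantile randomized Kaczmarz for streaming linear systems with Massart noise, arXiv:2608.27968, 2026.

\bibitem{BHA}
A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, Smoothed analysis in unsupervised learning via decoupling, {\em IEEE Symp. Foundations of Computer Science}, 2019.

\bibitem{BOY}
R. S. Boyer and J S. Moore, MJRTY: a fast majority vote algorithm, in {\em Automated Reasoning: Essays in Honor of Woody Bledsoe}, Kluwer, 1991.

\bibitem{BRA}
J. Brakensiek and V. Guruswami, Redundancy is all you need (for CSP sparsification), arXiv:2411.03451, 2024.

\bibitem{CHO}
G. Chowdhary, T. Yucelen, M. M\"uhlegg and E. N. Johnson, Concurrent learning adaptive control of linear systems with exponentially convergent bounds, {\em Int. J. Adaptive Control and Signal Processing}, vol. 27, no. 4, 2013.

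\bibitem{FAW}
H. Fawzi, P. Tabuada and S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, {\em IEEE Trans. Automatic Control}, vol. 59, no. 6, 2014.

\bibitem{GLU}
A. Glushchenko and K. Lastochkin, Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design, arXiv:2604.21384, 2026.

\bibitem{HAL}
V. Halder, A. Reiffers-Masson, A. A\"issa-El-Bey and G. Thoppe, Robustness to sparse adversarial corruption in arbitrary linear measurements: beyond exact recovery, arXiv:2510.24215, 2025.

\bibitem{HAR}
M. Hardt and A. Moitra, Algorithms and hardness for robust subspace recovery, {\em Conf. on Learning Theory}, 2013.

\bibitem{JEO}
H. Jeong, D. Needell and E. Rebrova, Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions, arXiv:2403.01204, 2024.

\bibitem{JOH}
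R. S. Johnson, A. Saoud and R. G. Sanfelice, Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty, arXiv:2611.38237, 2026.

\bibitem{KHA}
S. Khanna, A. Putterman and M. Sudan, Code sparsification and its applications, {\em ACM-SIAM Symp. Discrete Algorithms}, 2024.

\bibitem{KIM}
J. Kim and J. Lavaei, Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes, arXiv:2603.27586, 2026.

\bibitem{KOR}
M. Korotina, J. G. Romero, S. Aranovskiy, A. Bobtsov and R. Ortega, Persistent excitation is unnecessary for on-line exponential parameter estimation: a new algorithm that overcomes this obstacle, arXiv:2106.08773, 2021.

\bibitem{LER}
G. Lerman and T. Zhang, The sharp phase transition of Tyler's M-estimator for robust subspace recovery, arXiv:2606.06782, 2026.

\bibitem{MAC}
F. S. Macaulay, Some properties of enumeration in the theory of modular systems, {\em Proc. London Math. Soc.}, vol. 26, 1927.

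\bibitem{MET}
A. Metwally, D. Agrawal and A. El Abbadi, Efficient computation of frequent and top-$k$ elements in data streams, {\em Int. Conf. on Database Theory}, 2005.

\bibitem{MIS}
J. Misra and D. Gries, Finding repeated elements, {\em Science of Computer Programming}, vol. 2, 1982.

\bibitem{NAG}
H. Nagamochi and T. Ibaraki, A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph, {\em Algorithmica}, vol. 7, 1992.

\bibitem{ORT}
R. Ortega, J. G. Romero and S. Aranovskiy, A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor, arXiv:2205.00099, 2022.

\bibitem{SAO}
A. Saoud, R. S. Johnson and R. G. Sanfelice, Robust hybrid finite-time parameter estimation without persistence of excitation, arXiv:2603.02534, 2026.

\bibitem{SAS}
S. Sastry and M. Bodson, {\em Adaptive Control: Stability, Convergence and Robustness}, Prentice-Hall, 1989.

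\bibitem{SHO}
N. Z. Shor, {\em Minimization Methods for Non-Differentiable Functions}, Springer, 1985.

\bibitem{TYL}
D. E. Tyler, A distribution-free M-estimator of multivariate scatter, {\em Annals of Statistics}, vol. 15, 1987.

\bibitem{VID}
R. Vidal, S. Soatto, Y. Ma and S. Sastry, An algebraic geometric approach to the identification of a class of linear hybrid systems, {\em IEEE Conf. Decision and Control}, 2003.

\bibitem{WAN}
L. Wang, R. Ortega, A. Bobtsov, J. G. Romero and B. Yi, Identifiability implies robust, globally exponentially convergent on-line parameter estimation: application to model reference adaptive control, arXiv:2108.08436, 2021.

\bibitem{WEL}
L. R. Welch and E. R. Berlekamp, Error correction for algebraic block codes, U.S. Patent 4,633,470, 1986.

\bibitem{ZAH}
V. P. Zaharjuta, Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb{C}^n$, {\em Math. USSR-Sbornik}, vol. 25, 1975.

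\bibitem{ZHA}
T. Zhang, Robust subspace recovery by Tyler's M-estimator, {\em Information and Inference}, vol. 5, 2016.

\end{thebibliography}
\end{document}
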